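# Multiscale player sampling for near-optimal Nash equilibrium finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy single-player gradients are needed to solve a smooth convex game with $n$ players. After $k$ such gradients, extra-gradient has Nash error $O(n^{3/2}L\Omega/k+n\sigma\sqrt{\Omega/k})$. We give a player-sampling method with error $nL\Omega/k+n\sigma\sqrt{\Omega/k}$, up to factors polylogarithmic in $n$ alone. Here $L$ is the average smoothness constant of the players, and their strategy sets are arbitrary convex compact sets. The method requires the gradient field to be monotone, Lipschitz and accessible on the whole space. We prove that no algorithm can improve either term, which determines the minimax rate up to logarithms. The lower bound also shows that a noise reduction previously attributed to player sampling is impossible.

---

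Adversarial training and multi-agent learning lead to games in which many players each minimize their own loss. When the game is convex, the extra-gradient method (EG) finds an equilibrium (Korpelevich, 1976; Nemirovski, 2004), even from noisy gradients (Juditsky et al., 2011). With many players, the natural unit of cost is one gradient of one player. EG then pays for the number of players twice. An iteration takes $2n$ gradients, and the step-size must be of order $1/(\sqrt nL)$ when each player's gradient is $L$-Lipschitz.

Jelassi et al. (2020) proposed to sample $b$ players per step. The main theorem for their doubly-stochastic extra-gradient (DSEG) enlarges the smoothness term of EG by $\sqrt{n/b}$, and claims to reduce the noise term by the same factor. We show that the benefit of sampling lies in the smoothness term, and we determine its size (Table 1).

– We introduce multiscale extra-gradient (MSEG, §3.2). Its extrapolation samples players at every dyadic time scale. Up to logarithms, it allows a step-size $1/L$ at a cost of $n$ gradients.

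– We prove that no algorithm beats $nL\Omega/k$ or $n\sigma\sqrt{\Omega/k}$ (§4.1). In particular, the noise term stated for DSEG cannot hold when $b\ll n$.

– We prove that MSEG attains both bounds up to powers of $\log n$ (§4.2). There is no dependence on the dimension and no logarithm of $k$. A linear rate follows for strongly monotone games (§5).

Our upper bound has one requirement that Jelassi et al. do not make: gradients may be queried outside the strategy sets. The output is always feasible. We treat only the Euclidean geometry, and our powers of $\log n$ are large.

**Table 1.** Error after $k$ single-player gradients, when all players have smoothness $L$. The gradient variance is $\sigma^2$ and the squared diameter is $\Omega$. Constants are omitted. The third and fourth rows concern the variational inequality gap.

| | Smoothness term | Noise term |
|---|---|---|
| Full EG (Juditsky et al.) | $n^{3/2}L\Omega/k$ | $n\sigma\sqrt{\Omega/k}$ |
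| DSEG, as stated (Jelassi et al.) | $n^{2}L\Omega/(\sqrt b\,k)$ | $\sqrt{nb}\,\sigma\sqrt{\Omega/k}$ (see §4.1) |
| Alacaoglu & Malitsky; Song & Diakonikolas | $n^{3/2}L\Omega/k$ | exact gradients |
| Diakonikolas | $n^{2}L\Omega/k$ | exact gradients |
| **MSEG** (Theorem 3) | $\log^{19}(2n)\,nL\Omega/k$ | $\log^{9}(2n)\,n\sigma\sqrt{\Omega/k}$ |
| **Lower bound** (Theorem 2) | $nL\Omega/k$ | $n\sigma\sqrt{\Omega/k}$ |

## 2 Related work

**Sampling players or blocks.** Yousefian et al. (2018) and Jelassi et al. (2020) randomize mirror-prox over the players. Kotsalis et al. (2022) and Diakonikolas (2024) randomize operator extrapolation, and Song & Diakonikolas (2023) give a cyclic version. The last two papers take the operator to be monotone and Lipschitz on all of $\mathbb R^d$, as we do. If block $i$ is $L_i$-Lipschitz, their query counts scale with $(\sum_i\sqrt{L_i})^2$ and $n(\sum_iL_i^2)^{1/2}$ respectively. Ours scales with $\sum_iL_i$, up to logarithms. Nguyen-Trung et al. (2026) study block methods under weak Minty and co-coercivity conditions.

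**Variance reduction.** The gradient field is a sum of $n$ blocks, with mean-square Lipschitz constant at most $\sum_iL_i$ under importance sampling. The method of Alacaoglu & Malitsky (2022) therefore scales with $\sqrt n\sum_iL_i$. For the residual criterion, Zhou (2026) shows that this factor $\sqrt n$ is optimal for linear-span methods when only a mean-square constant is given. We remove it by using the Lipschitz bound of each player separately.

**Borrowed techniques.** Our outer loop is a hybrid proximal extra-gradient method (Solodov & Svaiter, 1999). The dyadic organization of the noise is the binary-tree mechanism of Dwork et al. (2010) and Chan et al. (2011). Past gradients are compressed by merge-and-reduce (Bentley & Saxe, 1980; Agarwal et al., 2012). Lemma 4 is modeled on the regularizing effect of gradient flows (Brezis, 1973), and Lemma 5 is a leave-one-out stability argument (Bousquet & Elisseeff, 2002). The lower bounds combine Assouad's method (Tsybakov, 2009), bilinear chains (Ouyang & Xu, 2021) and random rotations (see Chewi et al., 2023).

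## 3 Solving convex games from single-player gradients

### 3.1 Convex games and their errors

Player $i\in[n]$ chooses $\theta^i\in\Theta_i\subset\mathbb R^{d_i}$ and has a loss $\ell_i$ on $\Theta=\prod_i\Theta_i\subset\mathbb R^d$. We use the convexity assumption of Jelassi et al.

**Assumption 1.** Each $\Theta_i$ is non-empty, convex and compact. On $\Theta$, each $\ell_i$ is convex and differentiable in $\theta^i$ and concave in $\theta^{-i}$, and $\sum_i\ell_i$ is convex.

Let $F=(F^1,\dots,F^n)$ with $F^i=\nabla_i\ell_i$. Let $p_\Theta$ be the Euclidean projection, $\mathcal N_\Theta$ the normal cone, and $\Omega=\max_{u,z\in\Theta}\|u-z\|^2$. The Nash error and the variational inequality gap are
$$\mathrm{Err}_N(\theta)=\sum_{i=1}^n\Big[\ell_i(\theta)-\min_{z\in\Theta_i}\ell_i(z,\theta^{-i})\Big],\qquad \mathrm{Err}_{VI}(\theta)=\max_{u\in\Theta}\langle F(u),\theta-u\rangle .$$

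**Assumption 2 (Smoothness).** $F$ extends to a monotone map on $\mathbb R^d$ with $\|F^i(x)-F^i(y)\|\le L_i\|x-y\|$, where $L_i>0$. We set $L=\frac1n\sum_iL_i$.

In particular, $F$ is $nL$-Lipschitz.

**Assumption 3 (Oracle).** A query $(i,x)\in[n]\times\mathbb R^d$ returns a vector $g^i(x)$, drawn with fresh randomness, such that $\mathbb E g^i(x)=F^i(x)$ and $\mathbb E\|g^i(x)-F^i(x)\|^2\le\sigma^2$.

A full estimate $g(x)=(g^1(x),\dots,g^n(x))$ costs $n$ queries.

### 3.2 MSEG: extrapolation by multiscale sampling

**Implicit extrapolation.** EG extrapolates from a center $c$ by one explicit step. We instead solve $x=p_\Theta[c-\eta F(x)]$ approximately. The quality of $x\in\Theta$ is its residual
$$\mathrm{res}_c(x)=\operatorname{dist}\big(0,\;x-c+\eta F(x)+\mathcal N_\Theta(x)\big).$$
Algorithm 2 reduces this residual by a constant factor, up to a noise floor. Its parameters are
$$J=\lceil\log_2(32n)\rceil,\quad \gamma=2^{-J},\quad M=2^{J+5},\quad \varepsilon=10^{-8}J^{-4},\quad \beta=10^{-4}J^{-2},\quad K=\frac{12J}{\varepsilon^2},$$
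and the step-size satisfies $0<\eta\le\eta_0:=\varepsilon^2/(128JL)$.

> **Algorithm 1: Multiscale extra-gradient**
>
> **Input:** $c_1\in\Theta$, step-size $\eta$, horizon $T$.
> 1. Set $\theta_0=p_\Theta[c_1-\eta g(c_1)]$. Repeat $J$ times: $\theta_0\leftarrow\mathrm{Extrapolate}(\theta_0,c_1)$.
> 2. For $\tau=1,\dots,T$, set $\theta_\tau=\mathrm{Extrapolate}(\theta_{\tau-1},c_\tau)$ and $c_{\tau+1}=p_\Theta[c_\tau-\eta g(\theta_\tau)]$.
> 3. Return $\hat\theta=\frac1T\sum_{\tau=1}^T\theta_\tau$.

**Damping variables.** We attach to the strategy one auxiliary copy per time scale, in order to damp fast rotations. Let $\mathcal H$ be the space of tuples $Z=(z_0,\dots,z_J)$ of vectors in $\mathbb R^d$, with
$$\|Z\|^2=\|z_0\|^2+\frac1J\sum_{j=1}^J\|z_j\|^2 .$$
Write $\pi Z=z_0$ and $\pi^*v=(v,0,\dots,0)$. With $\iota_\Theta$ the convex indicator of $\Theta$, define
$$Q(Z)=\iota_\Theta(z_0)+\frac\gamma2\|z_0-c\|^2+\frac1{2J}\sum_{j=1}^J2^{-j}\|z_0-z_j\|^2 .$$
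Subgradients refer to the inner product of $\mathcal H$. The resolvents of $\partial Q$ split over the players. Each block takes one projection on $\Theta_i$ and linear operations.

**Dyadic windows.** A *window* is an integer interval $[s,s+h)\subset[0,M)$, where $h\le M/2$ is a power of two dividing $s$. For $1\le t<M$, let $h_t$ be the largest power of two dividing $t$. Set
$$t^-=t-h_t,\qquad I_t=[t^-,t),\qquad \mathrm{Pre}(t)=\{t,t^-,(t^-)^-,\dots\}\setminus\{0\}.$$
Thus $|\mathrm{Pre}(t)|\le J+5\le2J$. Define deterministic weights recursively by $\omega_0=1$ and
$$\omega_t=1+\beta\sum_{s\in\mathrm{Pre}(t)}\frac{W(I_s)}{t-s+1},\qquad W(I)=\sum_{r\in I}\omega_r. \tag{1}$$
They will bound the speed of the iterates. Let $t^*$ minimize $\omega_t$ over $[M/2,M)$.

**Lists of steps.** Each time $r$ has a stored query point $x_r$ and a gradient estimate $g_r=g(x_r)$. A block $g_r^i$ is queried only when it is first needed, and is then stored. Put
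$$B_r=(\partial Q+\gamma\eta\,\pi^*g_r)/\omega_r .$$
An *entry* $(r,m,\lambda)$, with mass $m\in(0,\lambda]$, acts on $\mathcal H$ by
$$Y\mapsto Y-mw,\qquad w=\frac{Y-(\mathrm{Id}+\lambda B_r)^{-1}Y}{\lambda}. \tag{2}$$
A list of entries acts by composition, from first to last.

Each window $I$ receives a list of total mass $W(I)$. The list of $\{r\}$ is the single entry $(r,\omega_r,\omega_r)$. For a longer window, we concatenate the lists of its two halves and *thin* the result as follows.

Lay the entries consecutively on $[0,W)$, $W=W(I)$, with lengths equal to their masses. Cut $[0,W)$ into $K$ equal strata and draw an independent uniform point in each. A point that falls in the entry $(r,m,\lambda)$, at offset $u\in[0,m)$, produces the entry
$$(r,\;W/K,\;\lambda-u+\varepsilon^2W). \tag{3}$$
These $K$ entries, in order, form the list of $I$.

**Player sampling.** The lists define states $Z_t\in\mathcal H$. Any one player's block of $Z_t$ can be computed from at most $2JK$ queries, by running the lists of $I_s$ for $s\in\mathrm{Pre}(t)$. We compute it only for sampled players. The sampling probabilities are
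$$p_{t,i}=1\ \text{ if }t\in\mathrm{Pre}(t^*),\qquad p_{t,i}=\min\{1,\;4\gamma\eta L_ih_t/\varepsilon^2\}\ \text{ otherwise}.$$

> **Algorithm 2: $\mathrm{Extrapolate}(x_0,c)$**
> 1. Set $Z_0=(x_0,\dots,x_0)$.
> 2. For $t=1,\dots,t^*$:
>    - Build the lists of $[t-h,t)$ for $h=1,2,4,\dots,h_t$.
>    - Define $Z_t$, without computing it, as the list of $I_t$ applied to $Z_{t^-}$.
>    - Draw a set $\mathcal P_t$ containing each player $i$ independently with probability $p_{t,i}$.
>    - If $\sum_{s\le t,\,s\notin\mathrm{Pre}(t^*)}|\mathcal P_s|>10^4n$, stop and return $x_0$.
>    - Set $x_t^i=x_{t^-}^i+(\pi Z_t-\pi Z_{t^-})^i/p_{t,i}$ for $i\in\mathcal P_t$, and $x_t^i=x_{t^-}^i$ otherwise.
> 3. Return $\pi Y$, where $Y=(\mathrm{Id}+\partial Q)^{-1}(Z_{t^*}-\gamma\eta\,\pi^*g_{t^*})$.

The factor $1/p_{t,i}$ is the reason why query points can leave $\Theta$.

## 4 Convergence rates for smooth convex games

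### 4.1 Known rates and their limits

The baseline uses all players at each step.

**Theorem 1** (Juditsky et al., 2011). *Under Assumptions 1–3 with all $L_i=L$, stochastic EG with $k\ge2n$ queries achieves*
$$\mathbb E\,\mathrm{Err}_N=O\big(n^{3/2}L\Omega/k+n\sigma\sqrt{\Omega/k}\big).$$

Theorem 3 of Jelassi et al. states, for DSEG with variance reduction, the rate
$$O\Big(\sqrt{\tfrac nb}\;\frac{n^{3/2}L\Omega}{k}+\sqrt{\tfrac bn}\;n\sigma\sqrt{\frac\Omega k}\Big). \tag{4}$$
The next result, proved in §B.4, limits what any method can achieve.

**Theorem 2.** *Let $k\ge n\ge2$, $L,\Omega>0$ and $\sigma\ge0$. Consider any randomized algorithm that makes at most $k$ queries and outputs $\hat\theta\in\Theta$. There is a game satisfying Assumptions 1–3, with all $L_i=L$, on which*
$$\mathbb E\,\mathrm{Err}_N(\hat\theta)\ge\max\Big\{10^{-4}\,\frac{nL\Omega}{k},\ \frac{n\sigma}{8}\sqrt{\frac\Omega k}\Big\}.$$

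Taking $\Omega=1$ and $L\to0$ shows that (4) fails when $b/n$ is small. The gap in its proof is in Lemma 12 of Jelassi et al. There, some $\sigma^2$ terms should carry a factor $(1-p)(2-p)/p^3$, with $p=b/n$.

### 4.2 Near-optimal rates from multiscale sampling

Our main result matches Theorem 2 up to logarithms.

**Theorem 3.** *There is a universal constant $C$ with the following property. Under Assumptions 1–3, let $k\ge Cn\log^{11}(2n)$. With $T$ and $\eta$ chosen as below, Algorithm 1 makes at most $k$ queries and returns $\hat\theta\in\Theta$ with*
$$\mathbb E\,\mathrm{Err}_N(\hat\theta)\le C\Big(\log^{19}(2n)\,\frac{nL\Omega}{k}+\log^{9}(2n)\;n\sigma\sqrt{\frac\Omega k}\Big). \tag{5}$$
*The same bound holds for $\mathbb E\,\mathrm{Err}_{VI}(\hat\theta)$, for any operator satisfying Assumptions 2–3 and any product of non-empty convex compact sets.*

Up to logarithms, the first term of (5) is smaller than that of EG by a factor $\sqrt n$. It is smaller than that of (4) by a factor $n/\sqrt b$. The second term exceeds that of EG by logarithmic factors, so EG keeps the better bound when noise dominates its error.

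The theorem rests on the following guarantee, proved in §B.2. Write $\varsigma=\eta\sqrt n\,\sigma/\varepsilon$.

**Proposition 1.** *Under Assumptions 2–3, let $\eta\le\eta_0$ and $x_0,c\in\Theta$. Algorithm 2 makes $O(nJ^{10})$ queries on every run. It returns $x\in\Theta$ with*
$$\mathbb E\,\mathrm{res}_c(x)^2\le10^{-3}\big(\mathrm{res}_c(x_0)^2+\varsigma^2\big).$$

**Step-sizes.** By Proposition 1, Algorithm 1 makes at most $C_1nJ^{10}(T+J)$ queries, with $C_1$ universal. In Theorem 3 we take
$$T=\Big\lfloor \frac{k}{2C_1nJ^{10}}\Big\rfloor,\qquad \eta=\min\Big\{\eta_0,\ \varepsilon\sqrt{\frac{\Omega}{n\sigma^2T}}\Big\}.$$

## 5 Applications

### 5.1 Quadratic games

Suppose that $F$ is affine on $\Theta$, as in the smooth matrix games of Jelassi et al. After passing to affine hulls, $\Theta$ has an interior point $o$. Assumption 1 makes $F$ monotone on $\Theta$, so its affine extension satisfies Assumption 2. For small $s>0$,
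$$F^i(x)=F^i(o)+\big(F^i(o+s(x-o))-F^i(o)\big)/s$$
involves only points of $\Theta$. With exact gradients, Theorem 3 therefore holds for these games using feasible queries only.

### 5.2 Strongly monotone games

**Corollary 1.** *Under Assumptions 1–3, let $\sigma=0$ and let $F$ be $\kappa$-strongly monotone on $\mathbb R^d$, with equilibrium $\theta_\star$. For $0<\delta\le\Omega$, Algorithm 1 with $\eta=\eta_0$ reaches $\mathbb E\|c_{T+1}-\theta_\star\|^2\le\delta$ within*
$$O\Big(\log^{19}(2n)\,\frac{\sum_iL_i}{\kappa}\,\log\frac{2\Omega}\delta\Big)$$
*queries.*

## 6 Conclusion

Under Assumptions 1–3, the minimax Nash error is $nL\Omega/k+n\sigma\sqrt{\Omega/k}$, up to powers of $\log n$. Sampling players saves a factor $\sqrt n$ in the smoothness term, up to logarithms, and cannot reduce the noise term. We have not optimized the constants or exponents, and we do not claim that MSEG is practical. We leave open whether (5) holds for general games with feasible queries only, or in non-Euclidean geometries.

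## References

- Agarwal, P., Cormode, G., Huang, Z., Phillips, J., Wei, Z., Yi, K. Mergeable summaries. *PODS*, 2012.
- Alacaoglu, A., Malitsky, Y. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.
- Bentley, J., Saxe, J. Decomposable searching problems I. *J. Algorithms*, 1980.
- Bousquet, O., Elisseeff, A. Stability and generalization. *JMLR*, 2002.
- Brezis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
- Chan, T.-H. H., Shi, E., Song, D. Private and continual release of statistics. *ACM TISSEC*, 2011.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
- Diakonikolas, J. A block coordinate and variance-reduced method for generalized variational inequalities of Minty type. arXiv:2411.00979, 2024.
- Dwork, C., Naor, M., Pitassi, T., Rothblum, G. Differential privacy under continual observation. *STOC*, 2010.
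- Jelassi, S., Domingo-Enrich, C., Scieur, D., Mensch, A., Bruna, J. Extragradient with player sampling for faster Nash equilibrium finding. arXiv:1905.12363; *ICML*, 2020.
- Juditsky, A., Nemirovski, A., Tauvel, C. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 2011.
- Korpelevich, G. The extragradient method for finding saddle points and other problems. *Matecon*, 1976.
- Kotsalis, G., Lan, G., Li, T. Simple and optimal methods for stochastic variational inequalities, I. *SIAM J. Optim.*, 2022.
- Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- Nguyen-Trung, N., Necoara, I., Tran-Dinh, Q. Optimistic gradient algorithms with randomized coordinate and variance reduction strategies for composite inclusions. arXiv:2611.00334, 2026.
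- Ouyang, Y., Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.
- Solodov, M., Svaiter, B. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.
- Song, C., Diakonikolas, J. Cyclic coordinate dual averaging with extrapolation. *SIAM J. Optim.*, 2023.
- Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Yousefian, F., Nedić, A., Shanbhag, U. On stochastic mirror-prox algorithms for stochastic Cartesian variational inequalities. *Set-Valued Var. Anal.*, 2018.
- Zhou, Q. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.

---

Appendix A states the known facts that we use. Appendix B proves the new results.

## A Existing results

### A.1 Resolvents

The sum of the subdifferential of a proper closed convex function and a continuous, everywhere defined monotone map is maximal monotone. If $B$ is maximal monotone, then $(\mathrm{Id}+B)^{-1}$ is everywhere defined and nonexpansive. Moreover, $\|(\mathrm{Id}+B)^{-1}Z-Z\|\le\|v\|$ for all $v\in B(Z)$. See Brezis (1973).

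### A.2 Extra-gradient inequalities

**Lemma 1** (Nemirovski, 2004; Juditsky et al., 2011). *Let $c,u\in\Theta$, $w=p_\Theta[c-\chi]$ and $c^+=p_\Theta[c-\psi]$. Then $\|c^+-w\|\le\|\chi-\psi\|$ and*
$$2\langle\psi,w-u\rangle\le\|c-u\|^2-\|c^+-u\|^2+\|\chi-\psi\|^2-\|w-c\|^2 .$$

**Lemma 2** (Juditsky et al., 2011). *Let $\hat\theta$ be the average of $\theta_1,\dots,\theta_T\in\Theta$. The quantity $\max_{u\in\Theta}\frac1T\sum_\tau\langle F(\theta_\tau),\theta_\tau-u\rangle$ bounds $\mathrm{Err}_{VI}(\hat\theta)$ if $F$ is monotone. It bounds $\mathrm{Err}_N(\hat\theta)$ under Assumption 1.*

The second claim holds because $\sum_i[\ell_i(\theta)-\ell_i(u^i,\theta^{-i})]$ is convex in $\theta$ and at most $\langle F(\theta),\theta-u\rangle$.

## B Proofs

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For a shift $\xi\in\mathbb R^d$, define the *ideal step*
$$S_\xi=\big(\mathrm{Id}+\partial Q+\gamma\eta\,\pi^*F(\pi\,\cdot+\xi)\big)^{-1}.$$
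It is a nonexpansive map of $\mathcal H$. The shift enters $F$ but not the constraint. We compare Algorithm 2 with ideal steps at the shifts $\xi_t=x_t-\pi Z_t$.

**Outline of the proof of Proposition 1.**

- Lemma 3 shows that the weights (1) are close to $1$ on average.
- Lemma 4 shows that the extra speed caused by a perturbation decays like $J/t$.
- Lemma 5 shows that sampling noise in the shift barely moves an ideal trajectory, even when that noise is large.
- Lemma 6 shows that thinning nearly preserves the endpoint of a list. It increases the energy by a factor of at most $1+1/(4J)$, so its errors do not compound over the scales.

### B.1 Auxiliary lemmas

**Lemma 3.** $\omega_{t^*}\le1+10^{-3}$.

*Proof.* Let $\Sigma=\sum_{t<M}\omega_t$. Each time lies in at most $2J$ of the intervals $I_s$, and $\sum_{u=1}^M1/u\le2J$. Summing (1) gives $\Sigma-M\le4\beta J^2\Sigma=4\cdot10^{-4}\,\Sigma$. Hence $\sum_t(\omega_t-1)\le M/2000$. The terms are nonnegative, and $t^*$ minimizes over $M/2$ of them. ∎

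**Lemma 4 (Smoothing).** *Let $V_t=S_\xi^{t+1}Z-S_\xi^tZ$.*

*(a) $\|V_t\|$ is nonincreasing, and $\|V_{M/2}\|\le\|V_0\|/120$.*

*(b) Let $(Z,\xi)$ be random, $\alpha,\Delta\ge0$ and $1\le H\le M$. Suppose that $\|S_\xi^hZ-Z\|_{L^2}\le\alpha h+\Delta$ for $1\le h\le H$. Then*
$$\|V_t\|_{L^2}\le\alpha+\frac{128J\Delta}{t+1}\qquad(0\le t\le H).$$

*Proof.* Write $V_t=(v_{0,t},\dots,v_{J,t})$ and $D_t=\frac1J\sum_{j\ge1}2^{-j}\|v_{0,t}-v_{j,t}\|^2$. Subtract the inclusions that define two consecutive ideal steps. Taking the inner product with $V_t$ gives $\langle V_{t-1}-V_t,V_t\rangle\ge\gamma\|v_{0,t}\|^2+D_t$, so
$$\|V_{t-1}\|^2-\|V_t\|^2\ge2\gamma\|v_{0,t}\|^2+2D_t. \tag{6}$$
Reading component $j\ge1$ of the same difference gives
$$v_{j,t}-v_{j,t-1}=2^{-j}(v_{0,t}-v_{j,t}). \tag{7}$$

(a) We have $\|V_t\|^2\le3\|v_{0,t}\|^2+2D_t/\gamma$. By (6), $\|V_{t-1}\|^2\ge(1+2\gamma/3)\|V_t\|^2$. Since $M/2=16/\gamma$ and $\log(1+2\gamma/3)\ge0.6\gamma$, we get $\|V_{M/2}\|\le e^{-4.8}\|V_0\|\le\|V_0\|/120$.

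(b) Fix $t\ge0$ and $h=2^l$ with $1\le l\le J$. Let $u$ range over $t+1,\dots,t+h$, and put $a_j=2^{-j}\sum_u\|v_{0,u}-v_{j,u}\|^2$. By (6),
$$\sum_{j=1}^Ja_j\le\frac J2\big(\|V_t\|^2-\|V_{t+h}\|^2\big).$$
For $j\ge l$, (7) and Cauchy–Schwarz give $\|v_{j,u}-v_{j,t}\|^2\le2^{-j}ha_j\le a_j$. Consequently
$$\sum_u\|v_{0,u}-v_{l,t}\|^2\le4ha_l,\qquad \sum_u\|v_{j,u}-v_{l,t}\|^2\le ha_j+8ha_l\quad(1\le j<l).$$
Let $U\in\mathcal H$ have components $v_{\max(j,l),t}$. The last three bounds give $\sum_u\|V_u-U\|^2\le13h\sum_ja_j$.

The mean $\bar V$ of the $V_u$ has norm at most $\|S_\xi^hZ-Z\|/h$, by nonexpansiveness. Therefore
$$\|V_{t+h}\|^2\le\frac1h\sum_u\|V_u\|^2\le\|\bar V\|^2+\frac1h\sum_u\|V_u-U\|^2\le\frac{\|S_\xi^hZ-Z\|^2}{h^2}+7J\big(\|V_t\|^2-\|V_{t+h}\|^2\big).$$
Suppose $h\le H$, put $e=\Delta/h$, and take expectations:
$$\|V_{t+h}\|_{L^2}^2-(\alpha+e)^2\le\frac{7J}{7J+1}\Big(\|V_t\|_{L^2}^2-(\alpha+e)^2\Big).$$
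After $16J$ repetitions the factor is below $1/5$. Since $(\alpha+e)^2+\frac15(6\alpha e+15e^2)\le(\alpha+2e)^2$, we obtain
$$\|V_t\|_{L^2}\le\alpha+4e\quad\Longrightarrow\quad\|V_{t+16Jh}\|_{L^2}\le\alpha+2e .$$

Let $t_l=32J(2^l-1)$. If $l\ge1$ and $t_l\le H$, then $2^l\le H$ and $l\le J$. Starting from $\|V_0\|_{L^2}\le\alpha+\Delta$, induction gives $\|V_{t_l}\|_{L^2}\le\alpha+2\Delta/2^l$ whenever $t_l\le H$. For $t_l\le t<t_{l+1}$ we have $t+1\le64J2^l$, and (a) concludes. ∎

**Lemma 5 (Sampling).** *Fix $Z$, $\xi$ and $h$. Let $\zeta\in\mathbb R^d$ have independent, centered, square-integrable blocks. Suppose $\zeta^i=0$ whenever $\gamma\eta L_ih>1/4$. Then*
$$\mathbb E\|S^h_{\xi+\zeta}Z-S^h_\xi Z\|^2\le4\gamma\eta h\sum_iL_i\,\mathbb E\|\zeta^i\|^2 .$$

*Proof.* Put $f_u(\xi)=F(\pi S_\xi^uZ+\xi)$. For two shifts $\xi',\xi''$, let $d_u=S_{\xi'}^uZ-S_{\xi''}^uZ$. Monotonicity of $\partial Q$, and then of $F$, gives
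$$\|d_u\|^2-\|d_{u-1}\|^2\le-2\gamma\eta\langle f_u(\xi')-f_u(\xi''),\pi d_u\rangle\le2\gamma\eta\langle f_u(\xi')-f_u(\xi''),\xi'-\xi''\rangle. \tag{8}$$

First suppose that $\xi'-\xi''$ has norm $a$ and is supported on one block $i$ with $\gamma\eta L_ih\le1/4$. Let $D=\max_{u\le h}\|d_u\|$. Summing (8) gives $D^2\le\frac12a(D+a)$, so $D\le a$. Hence $\|f_u^i(\xi')-f_u^i(\xi'')\|\le2L_ia$ for $u\le h$.

Now let $\zeta_{[i]}$ be $\zeta$ with block $i$ set to zero. It is independent of $\zeta^i$, so
$$\mathbb E\langle f^i_u(\xi+\zeta)-f^i_u(\xi),\zeta^i\rangle=\mathbb E\langle f^i_u(\xi+\zeta)-f^i_u(\xi+\zeta_{[i]}),\zeta^i\rangle\le2L_i\,\mathbb E\|\zeta^i\|^2 .$$
Insert this in (8) with $(\xi',\xi'')=(\xi+\zeta,\xi)$, and sum over $i$ and $u$. ∎

When a list is run from a given point, its *energy* is the sum of $m\|w\|^2$ over its steps (2). By Cauchy–Schwarz, the squared displacement is at most the total mass times the energy.

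**Lemma 6 (Thinning).** *Fix the operators $B_r$, a starting point, and a list of mass $W$ with endpoint $Y$ and energy $\mathcal E$. Let $Y'$ and $\mathcal E'$ be the endpoint and energy of the thinned list, run from the same point. Then*
$$\mathbb E\|Y'-Y\|^2+\varepsilon^2W\,\mathbb E\,\mathcal E'\le\Big(1+\frac1{4J}\Big)\varepsilon^2W\,\mathcal E .$$

*Proof.* Put $\delta=W/K$ and $\mu=\varepsilon^2W=12J\delta$. Interpolate the original run linearly. This gives a path $y(s)$, $s\in[0,W]$, with piecewise constant velocity $-v(s)$ and $\mathcal E=\int_0^W\|v\|^2$. At offset $u$ in the entry $(r,m,\lambda)$, (2) gives
$$v(s)\in B_r\big(y(s)-(\lambda-u)v(s)\big).$$

Let $Y'_a$ be the thinned run after $a$ steps, and let $d_a=Y'_a-y(a\delta)$. Condition on the first $a-1$ draws. Let $s$ be the $a$-th draw, and write $v=v(s)$, $\bar v=\mathbb Ev$ and $\nu_a=\mathbb E\|v\|^2$. By (3), the direction $w$ of the new step satisfies
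$$w\in B_r\big(Y'_{a-1}-(\lambda-u+\mu)w\big).$$
Since $\lambda\ge u$, monotonicity of $B_r$ gives
$$\langle w-v,Y'_{a-1}-y(s)\rangle\ge\mu\langle w-v,w\rangle=\frac\mu2\big(\|w\|^2-\|v\|^2+\|w-v\|^2\big).$$
Also $\|y(s)-y((a-1)\delta)\|^2\le\delta^2\nu_a$. By Young's inequality,
$$\langle w-v,d_{a-1}\rangle\ge\frac\mu2\big(\|w\|^2-\|v\|^2\big)+\frac\mu4\|w-v\|^2-\frac{\delta^2\nu_a}\mu .$$
We have $d_a=d_{a-1}-\delta(w-\bar v)$ and $\mathbb E\|w-\bar v\|^2\le2\mathbb E\|w-v\|^2+2\nu_a$. Using $\mu\ge4\delta$,
$$\begin{aligned}\mathbb E\|d_a\|^2&=\|d_{a-1}\|^2-2\delta\,\mathbb E\langle w-v,d_{a-1}\rangle+\delta^2\,\mathbb E\|w-\bar v\|^2\\&\le\|d_{a-1}\|^2-\mu\delta\,\mathbb E\|w\|^2+(\mu+3\delta)\delta\nu_a .\end{aligned}$$
Take total expectations and sum over $a$, using $d_0=0$ and $\sum_a\delta\nu_a=\mathcal E$. ∎

### B.2 Multiscale extrapolation: proof of Proposition 1

**Query count.** We have $\sum_{t=1}^{M-1}h_t=(J+5)M/2\le JM$ and $\gamma M=32$. Hence
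$$\mathbb E\sum_{t\notin\mathrm{Pre}(t^*)}|\mathcal P_t|\le128Jn\eta L/\varepsilon^2\le n .$$
By Markov's inequality, the early stop has probability at most $10^{-4}$. The times outside $\mathrm{Pre}(t^*)$ cost at most $10^4n\cdot2JK$ queries. The times in $\mathrm{Pre}(t^*)$ and the final step cost at most $(2JK+1)n$ in total, since answers are stored. As $K=O(J^9)$, the total is $O(nJ^{10})$.

**Setup.** We analyse the run without the early stop, and restore the stop at the end. Attach an independent oracle seed to each pair $(r,i)$. This defines all of $g_r$, whether or not it is queried, without changing the law of the algorithm. The point $x_r$ does not depend on the seeds of time $r$, so $\|g_r-F(x_r)\|_{L^2}\le\sqrt n\sigma$. Put
$$G=\mathrm{res}_c(x_0)+\varsigma,\qquad\rho=\gamma G,\qquad R_t=\|S_{\xi_t}Z_t-Z_t\|_{L^2}.$$
We prove by induction that
$$R_t\le\rho\,\omega_t\qquad(0\le t\le t^*). \tag{9}$$
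At $Z_0$ the coupling terms of $\partial Q$ vanish, and $\xi_0=0$. So §A.1 gives $R_0\le\gamma\,\mathrm{res}_c(x_0)\le\rho$.

Assume (9) at all times before $t$. For a window $I=[s,s+h)\subset[0,t)$, let $Y_I$ and $\mathcal E_I$ be the endpoint and energy of its list, run from $Z_s$. Define
$$e_I=\|Y_I-S_{\xi_s}^hZ_s\|_{L^2}.$$

**Step 1: single times.** We have $Y_{\{r\}}=(\mathrm{Id}+\partial Q)^{-1}(Z_r-\gamma\eta\pi^*g_r)$. The point $S_{\xi_r}Z_r$ satisfies the same formula with $g_r$ replaced by $F(\pi S_{\xi_r}Z_r+\xi_r)$. Since $x_r=\pi Z_r+\xi_r$ and $\gamma\eta nL\le\varepsilon$, we have at every time $r$
$$\|Y_{\{r\}}-S_{\xi_r}Z_r\|_{L^2}\le\gamma\eta\sqrt n\sigma+\gamma\eta nL\,R_r\le\varepsilon(\rho+R_r). \tag{10}$$
For $r<t$, this gives $e_{\{r\}}\le2\varepsilon\rho\omega_r$ and $\mathbb E\,\mathcal E_{\{r\}}\le(1+2\varepsilon)^2\rho^2\omega_r$.

**Step 2: thinning.** Let $I=[s,s+h)$ have halves $I'$ and $I''$, and midpoint $u$. Then $u^-=s$ and $Y_{I'}=Z_u$. So the concatenated list, run from $Z_s$, has endpoint $Y_{I''}$ and energy $\mathcal E_{I'}+\mathcal E_{I''}$.

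The thinning draws are independent of this list, of its operators and of $Z_s$. Apply Lemma 6 conditionally, by induction on the length of $I$. Since $(1+2\varepsilon)^2(1+\frac1{4J})^{2J}\le2$, we obtain
$$\mathbb E\,\mathcal E_I\le2\rho^2W(I),\qquad\|Y_I-Y_{I''}\|_{L^2}\le\sqrt2\,\varepsilon\rho W(I). \tag{11}$$

**Step 3: sampling.** For $1\le u\le t$, the increment $\xi_u-\xi_{u^-}$ has blocks
$$\big(\mathbf 1_{i\in\mathcal P_u}/p_{u,i}-1\big)(\pi Z_u-\pi Z_{u^-})^i .$$
Given $Z_u$, $Z_{u^-}$ and $\xi_{u^-}$, these blocks are independent and centered. A block vanishes if $p_{u,i}=1$. Otherwise $\gamma\eta L_ih_u<1/4$, and its variance is at most $\varepsilon^2\|(\pi Z_u-\pi Z_{u^-})^i\|^2/(4\gamma\eta L_ih_u)$. Lemma 5 and the energy bound in (11) give, for $h\le h_u$,
$$\|S^h_{\xi_u}Z_u-S^h_{\xi_{u^-}}Z_u\|_{L^2}\le\varepsilon\|Z_u-Z_{u^-}\|_{L^2}\le\sqrt2\,\varepsilon\rho W(I_u). \tag{12}$$

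**Step 4: error over a window.** In the notation of Step 2, compare the successive points
$$Y_I,\qquad Y_{I''},\qquad S_{\xi_u}^{h/2}Z_u,\qquad S_{\xi_s}^{h/2}Z_u,\qquad S_{\xi_s}^hZ_s .$$
By (11), (12) and nonexpansiveness, $e_I\le e_{I'}+e_{I''}+3\varepsilon\rho W(I)$. A window has at most $J+4$ levels above the single times, and $J\ge5$. Hence
$$e_I\le(3J+14)\,\varepsilon\rho W(I)\le6J\varepsilon\rho W(I). \tag{13}$$

**Step 5: closing the induction.** For $s\in\mathrm{Pre}(t)$, put
$$X_s=S_{\xi_{s^-}}^{h_s}Z_{s^-},\qquad\alpha_s=\|S_{\xi_{s^-}}X_s-X_s\|_{L^2}.$$
Then $\|Z_s-X_s\|_{L^2}=e_{I_s}$. Nonexpansiveness gives $\|S^h_{\xi_{s^-}}Z_s-Z_s\|_{L^2}\le h\alpha_s+2e_{I_s}$. With (12) and (13),
$$\|S^h_{\xi_s}Z_s-Z_s\|_{L^2}\le h\alpha_s+13J\varepsilon\rho W(I_s)\qquad(1\le h\le h_s).$$
Since $128\cdot13\,J^2\varepsilon\le\beta/2$, Lemma 4(b) yields
$$\|S^{u+1}_{\xi_s}Z_s-S^u_{\xi_s}Z_s\|_{L^2}\le\alpha_s+\frac{\beta\rho W(I_s)}{2(u+1)}\qquad(0\le u\le h_s). \tag{14}$$

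Write $\mathrm{Pre}(t)=\{s_1<\dots<s_q=t\}$. For $l<q$, apply (14) with $s=s_l$ and $u=h_{s_{l+1}}$. The left side is then $\alpha_{s_{l+1}}$. For $l=q$, apply it with $u=0$. The left side is then $R_t$. In each case $2(u+1)\ge t-s_l+1$. Adding these inequalities and using (1),
$$R_t\le\alpha_{s_1}+\rho(\omega_t-1). \tag{15}$$
By Lemma 4(a), $\alpha_{s_1}=\|S_0^{s_1+1}Z_0-S_0^{s_1}Z_0\|\le R_0\le\rho$. This proves (9).

**Step 6: the output.** For $t=t^*$ we have $s_1=M/2$. By (15) and Lemmas 3 and 4(a), $R_{t^*}\le(1/120+10^{-3})\rho$. By (10), the final point $Y=(y_0,\dots,y_J)$ satisfies $\|Y-Z_{t^*}\|_{L^2}\le\rho/100$.

Write $Z_{t^*}=(z_0,\dots,z_J)$. Add the components of the inclusion defining $Y$, with weights $1,\frac1J,\dots,\frac1J$. The coupling terms cancel, leaving
$$z_0-y_0+\frac1J\sum_{j\ge1}(z_j-y_j)\in\gamma\big(y_0-c+\eta g_{t^*}+\mathcal N_\Theta(y_0)\big).$$
The left side has norm at most $\sqrt2\|Y-Z_{t^*}\|$. All players are sampled at the times of $\mathrm{Pre}(t^*)$, so $\xi_{t^*}=0$ and $x_{t^*}=z_0$. Therefore
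$$\|\mathrm{res}_c(y_0)\|_{L^2}\le\Big(\frac{\sqrt2}\gamma+\eta nL\Big)\frac{\rho}{100}+\eta\sqrt n\sigma\le0.015\,G .$$
The early stop adds at most $10^{-4}\,\mathrm{res}_c(x_0)^2$ to the second moment. The total is at most $3.25\cdot10^{-4}G^2\le10^{-3}(\mathrm{res}_c(x_0)^2+\varsigma^2)$. ∎

### B.3 The outer loop: proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The first projection in Algorithm 1 gives a point with $\mathrm{res}_{c_1}(\theta_0)\le\eta\|F(\theta_0)-g(c_1)\|$. The second moment of this residual is at most $2n^2\Omega+\varsigma^2$. By Proposition 1, the $J$ initial calls reduce it to at most $\Omega+\varsigma^2$.

Let $r_\tau$ be the shortest vector in $\theta_\tau-c_\tau+\eta F(\theta_\tau)+\mathcal N_\Theta(\theta_\tau)$, so that
$$\theta_\tau=p_\Theta[c_\tau-\eta F(\theta_\tau)+r_\tau].$$
The vectors $\zeta_\tau=\eta(g(\theta_\tau)-F(\theta_\tau))$ are martingale differences with $\mathbb E\|\zeta_\tau\|^2\le\varsigma^2$. Lemma 1 gives $\|c_{\tau+1}-\theta_\tau\|\le\|r_\tau+\zeta_\tau\|$ and, for all $u\in\Theta$,
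$$2\langle\eta F(\theta_\tau)+\zeta_\tau,\theta_\tau-u\rangle\le\|c_\tau-u\|^2-\|c_{\tau+1}-u\|^2+\|r_\tau+\zeta_\tau\|^2-\|\theta_\tau-c_\tau\|^2. \tag{16}$$

Put $a_\tau=\mathbb E\|r_\tau\|^2$ and $b_\tau=\mathbb E\|\theta_\tau-c_\tau\|^2$. The residual is $1$-Lipschitz in the center, so
$$\mathrm{res}_{c_{\tau+1}}(\theta_\tau)\le\|r_\tau\|+\|c_{\tau+1}-c_\tau\|\le2\|r_\tau\|+\|\zeta_\tau\|+\|\theta_\tau-c_\tau\| .$$
For the analysis, continue the sequence by one step. Proposition 1 gives
$$a_1\le10^{-3}(\Omega+2\varsigma^2),\qquad a_{\tau+1}\le0.01\,(a_\tau+b_\tau+\varsigma^2). \tag{17}$$
In particular $a_\tau-b_\tau\le2a_\tau-2a_{\tau+1}+\varsigma^2$, and thus $\sum_{\tau\le T}(a_\tau-b_\tau)\le2a_1+T\varsigma^2$. Moreover,
$$\mathbb E\max_{u\in\Theta}\sum_\tau\langle\zeta_\tau,u-\theta_\tau\rangle=\mathbb E\max_{u\in\Theta}\Big\langle\sum_\tau\zeta_\tau,\,u-c_1\Big\rangle\le\varsigma\sqrt{\Omega T}.$$
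Sum (16), maximize over $u$, and take expectations. Since $\mathbb E\|r_\tau+\zeta_\tau\|^2\le a_\tau+\varsigma^2$,
$$2\eta\,\mathbb E\max_{u\in\Theta}\sum_\tau\langle F(\theta_\tau),\theta_\tau-u\rangle\le\Omega+2a_1+2T\varsigma^2+2\varsigma\sqrt{\Omega T}\le4\Omega+4T\varsigma^2 .$$
By Lemma 2 and the choice of $\eta$, each of the two expected errors is at most
$$\frac{2\Omega}{\eta T}+\frac{2\eta n\sigma^2}{\varepsilon^2}\le\frac{256JL\Omega}{\varepsilon^2T}+\frac{4\sigma}\varepsilon\sqrt{\frac{n\Omega}T}.$$
The condition on $k$ ensures $T\ge J$, so at most $k$ queries are made. Substituting $1/T=O(nJ^{10}/k)$ and $1/\varepsilon=O(J^4)$ gives (5). ∎

*Proof of Corollary 1.* We have $\langle F(\theta_\tau),\theta_\tau-\theta_\star\rangle\ge\kappa\|\theta_\tau-\theta_\star\|^2$ and $\kappa\le L$. Let $\Phi_\tau=\mathbb E\|c_\tau-\theta_\star\|^2+2a_\tau$. By (16) and (17) with $\varsigma=0$,
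$$\Phi_{\tau+1}\le\Phi_\tau-2\eta_0\kappa\,\mathbb E\|\theta_\tau-\theta_\star\|^2-0.98(a_\tau+b_\tau)\le(1-\eta_0\kappa)\Phi_\tau .$$
Since $\Phi_1\le2\Omega$, it suffices to take $T=\lceil\log(2\Omega/\delta)/(\eta_0\kappa)\rceil$. ∎

### B.4 Lower bounds: proof of Theorem 2

For each term we construct a random game on which the bound holds on average. Some realization then satisfies it.

**The noise term.** Assume $\sigma>0$. Let $\Theta_i=[-R,R]$ with $4nR^2=\Omega$. Let $\ell_i(\theta)=s_i\nu\theta^i$, where the $s_i$ are independent uniform signs and $\nu=\frac\sigma2\sqrt{n/k}$. The oracle adds Gaussian noise of variance $\sigma^2$. Then $\mathrm{Err}_N(\hat\theta)=\nu\sum_i(R+s_i\hat\theta^i)$.

Let $k_i$ count the queries to player $i$. Flipping $s_i$ changes the law of the run by Kullback–Leibler divergence $2\nu^2\mathbb E_s[k_i]/\sigma^2$. By Pinsker's inequality, the total variation distance is at most $\nu\sqrt{\mathbb E_sk_i}/\sigma$. These bounds sum over $i$ to at most $\nu\sqrt{nk}/\sigma=n/2$. Pairing each $s$ with its $i$-th flip gives
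$$\mathbb E\,\mathrm{Err}_N(\hat\theta)\ge\nu R\Big(n-\frac n2\Big)=\frac{n\sigma}8\sqrt{\frac\Omega k}.$$

**The smoothness term.** We need one lemma. Limits are in probability as $D\to\infty$, uniformly over algorithms.

**Lemma 7.** *Fix $q\ge0$ and an integer $j$ with $|j|>q$. Let $O$ be a Haar orthogonal $D\times D$ matrix, and let $e$ be a fixed unit vector. Suppose an algorithm makes at most $q$ products with $O$ or $O^\top$ and outputs $x$ with $\|x\|\le1$. Then $\langle x,O^je\rangle\to0$.*

*Proof.* By symmetry, take $j>q$. After orthonormalizing and padding the queries, the algorithm learns $q$ pairs $(u_a,v_a=Ou_a)$, where both families are orthonormal. At step $a$ it chooses one vector of the pair. Conditionally, the other is uniform on the unit sphere of a subspace of codimension $a-1$. It is therefore asymptotically orthogonal to any bounded vector determined earlier.

Let $U$ and $V$ have columns $u_a$ and $v_a$, and put $A=U^\top V$. In each leading $a\times a$ block of $A$, either the last row or the last column is $o(1)$. Set these entries to zero. The resulting matrix has an acyclic directed graph, as one sees by considering the largest index on a cycle. So it is nilpotent, and $A^q\to0$. Hence $\Pi=VU^\top$ satisfies $\|\Pi^j\|=\|VA^{j-1}U^\top\|\to0$. For $q=0$ we simply have $\Pi=0$.

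Next write
$$O^j-\Pi^j=\sum_{l=0}^{j-1}\Pi^{j-1-l}(O-\Pi)O^l .$$
After $x$ is fixed, make $j$ more products with $O$, at $e,Oe,\dots,O^{j-1}e$, again orthonormalized. Each vector $(O-\Pi)O^le$ has norm at most one and lies in the span of the new answers $v_{q+1},\dots,v_{q+j}$. These answers are asymptotically orthogonal to $(\Pi^\top)^{j-1-l}x$. Thus $\langle x,(O^j-\Pi^j)e\rangle\to0$. ∎

With $q=0$, the lemma shows that any fixed finite family of the vectors $O^je$ is asymptotically orthonormal.

Form $P=\lfloor n/2\rfloor$ pairs of players. A leftover player has a single strategy and zero loss. Put
$$q=\lceil2k/P\rceil,\qquad N=8(q+1),\qquad 8PR^2=\Omega .$$
In each pair, the players choose $x$ and $y$ in the ball of radius $R$ in $\mathbb R^D$. Their losses are $f$ and $-f$, where
$$f(x,y)=\frac L2\big\langle y,\;(\mathrm{Id}-O)x-Re/\sqrt N\big\rangle .$$
The pairs use independent Haar matrices, and the oracle is exact. Assumptions 1–3 hold, and a query amounts to one product with $O$ or $O^\top$.

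Let $\phi(x)=\|(\mathrm{Id}-O)x-e/\sqrt N\|$. A pair with output $(\hat x,\hat y)$ contributes its duality gap to the Nash error. This gap is at least
$$\frac{LR^2}2\Big(\phi(\hat x/R)-\min_{\|x\|\le1}\phi(x)\Big).$$

To bound the minimum, take $x^\circ=N^{-1/2}\sum_{j=0}^{N-1}(1-j/N)O^je$. Its norm tends to a limit below one, and
$$\phi(x^\circ)=N^{-3/2}\Big\|\sum_{j=1}^NO^je\Big\|\to\frac1N .$$

To bound $\phi(\hat x/R)$, take $y=\sum_{j=-q}^{q+1}O^je$. Then
$$\|y\|^2\to N/4,\qquad\langle y,e\rangle\to1,\qquad(\mathrm{Id}-O)^\top y=O^{q+1}e-O^{-q-1}e .$$
Apply Lemma 7 to the algorithm that simulates the other pairs, and outputs zero if this pair is about to receive query number $q+1$. On the event that the pair receives at most $q$ queries, testing against $y/\|y\|$ gives $\phi(\hat x/R)\ge2/N-o(1)$.

On every run, at least $P/2$ pairs receive at most $q$ queries. So, with probability tending to one,
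$$\mathrm{Err}_N(\hat\theta)\ge\frac P2\cdot\frac{LR^2}2\cdot\frac1{2N}=\frac{L\Omega}{64N}\ge\frac{nL\Omega}{4096\,k},$$
where we used $N\le8(6k/n+2)\le64k/n$. Taking $D$ large completes the proof. ∎
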